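# Second-order dynamics with degenerate Hessian-driven damping: exact conditions on the objective for weak and strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial system $\ddot x+\nabla^2f(x)\dot x+A^*(Ax-b)=0$ in a real Hilbert space. Here $A$ is a bounded linear operator and $f$ is a convex $\mathcal C^2$ function whose Hessian is Lipschitz continuous on bounded sets. Niederländer proved that, if $f$ is strongly convex and $Ax=b$ has a least-squares solution, then every trajectory converges strongly to a Bregman-type projection of its initial data. We show that this conclusion holds for all such $A$, $b$ and all initial data if and only if $\nabla f$ is a homeomorphism of the space onto itself. It holds with weak convergence if and only if $\nabla f$ is a bijection. We also give the corresponding criteria for a single limit point. No Lagrange multiplier, closed range or compactness is assumed. The main tool is an energy estimate with a moving reference multiplier. If $\nabla f$ is uniformly monotone of order $q>2$ near the limit, then the energy decays as $o(1/t)$ for $q<4$ and as $\mathcal O(t^{-2/(q-2)})$ for $q\ge4$, and the latter order is optimal.

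**Key words.** inertial dynamics, degenerate damping, Arrow–Hurwicz differential system, Bregman distance, total convexity, nonexistence of Lagrange multipliers

**AMS subject classifications.** 34G20, 37N40, 46N10, 90C25

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces. In both we write $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the norm. Let $f:X\to\mathbb R$ be a convex $\mathcal C^2$ function whose Hessian is Lipschitz continuous on bounded sets, and let $h(x)=Ax-b$ with $A\in\mathcal B(X,Y)$ and $b\in Y$. This paper concerns the long-time behavior of the system

$$\ddot x+\nabla^2f(x)\dot x+\nabla\|h(x)\|^2/2=0,\qquad (x(0),\dot x(0))=(x_0,v_0).\tag{ID}$$

Niederländer [11] proposed it as a way of solving

$$\inf\{f(x)\mid h(x)=0\}.\tag{P}$$

Let $S$ be the set of minimizers of $\|h(\cdot)\|^2$, and let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ be the Bregman distance. The main result of [11], Theorems 4.3 and 4.4 there, assumes that $S\neq\emptyset$ and that the Hessian is elliptic, that is, $\nabla^2f\ge\alpha\,\mathrm{Id}$ on $X$ for some $\alpha>0$. It states that $x(t)$ then converges strongly to the unique solution of

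$$\min_{x\in S}\ D_f(x,x_0)-\langle x,v_0\rangle.\tag{1.1}$$

If (P) is feasible and $v_0=-\nabla f(x_0)$, this point solves (P). Our purpose is to determine all functions $f$ for which this conclusion is true.

**Motivation and perspectives.** Three lines of earlier work bear on the question.

*Elliptic damping.* In [11], ellipticity makes the velocity square integrable, and this controls the increase of $D_f(\xi,x(t))$ for $\xi\in S$. The argument does not extend to degenerate Hessians. Square integrability already fails for $f(x)=x^4/4$ on the real line; see Remark 5.2.

*Saddle point dynamics.* Up to a linear perturbation of $f$, one integration turns (ID) into the Arrow–Hurwicz system [1],

$$\dot x+\nabla f(x)+A^*\lambda=0,\qquad \dot\lambda=h(x).\tag{AH}$$

If the Lagrangian has a saddle point, the distance to it is a Lyapunov function for every convex $f$. In finite dimensions, convergence criteria without strong convexity were obtained by Cherukuri, Gharesifard, and Cortés [5], among others. Holding and Lestas [8] showed that the limiting trajectories solve a linear equation.

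In Hilbert spaces, and assuming a saddle point, Niederländer [12] proves weak convergence of the averages for convex $f$ and of the trajectories for strongly convex $f$. Battahi et al. [3] obtain strong convergence to the saddle point of least norm by adding Tikhonov terms. Iftime and van der Schaft [9] prove strong convergence to an equilibrium for a class of infinite-dimensional primal-dual dynamics, using relative compactness of orbits.

These arguments need an equilibrium of the primal-dual system, and the theorem of [11] does not. The difference matters when $\operatorname{ran}A$ is not closed. For instance, let $A$ also be injective, let $S\ne\emptyset$, and fix $x_0$. Then (1.1) has a Lagrange multiplier only for $v_0$ in a translate of $\operatorname{ran}A^*$, which is a meager subset of $X$.

*Methods that need no multiplier.* Frick and Scherzer [7] proved that the augmented Lagrangian method converges in Bregman distance without a multiplier, provided that (P) is feasible and $f+\|A\cdot\|^2$ is coercive; see also [6, Theorem 3.2]. We borrow their coercivity condition. Their proof uses the fact that the method is a proximal descent method for the dual problem, whereas the dual objective need not be monotone along (AH). A similar lack of descent occurs for the last iterate of subgradient methods; see Shamir and Zhang [13]. Zamani and Glineur [14] deal with it by measuring the distance to a reference point that is a weighted average of past iterates. We adapt that idea to the dual variable of (AH).

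**Presentation of the results.** Our main result, Theorem 4.5, is the following.

> The solutions of (ID) converge strongly, for all $Y,A,b$ with $S\ne\emptyset$ and all initial data, if and only if $\nabla f$ is a homeomorphism of $X$ onto itself. They converge weakly, for all such data, if and only if $\nabla f$ is a bijection of $X$ onto itself. In both cases the limit is the unique solution of (1.1).

Ellipticity means that $\nabla f$ has a Lipschitz continuous inverse. Thus continuity of the inverse is enough for the theorem of [11], and nothing less will do.

Sufficiency follows from Theorem 3.4, which requires no strict convexity. Along every bounded solution, $\nabla f(x(t))$ converges strongly to $\nabla f(\bar x)$, where $\bar x$ is any solution of (1.1). Moreover, the solution is bounded whenever $S\neq\emptyset$ and the objective of (1.1) plus $\|h(\cdot)\|^2$ is coercive.

The criterion can be localized at a solution $\bar x$ of (1.1). We prove that

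$$\limsup_{t\to+\infty}\|x(t)-\bar x\|\le r_f(\bar x):=\inf_{\varepsilon>0}\ \sup\{\|y-\bar x\|\mid D_f(y,\bar x)\le\varepsilon\}.\tag{1.2}$$

If $\nabla f$ takes the value $\nabla f(\bar x)$ only at $\bar x$, then equality holds for suitable constraints and initial data. In particular, strong convergence needs only the one-point condition $r_f(\bar x)=0$. All our necessity statements refer to convergence for every choice of constraints and initial data. For a particular $A$, less may suffice; see Proposition 4.2.

Finally, suppose that $\nabla f$ is uniformly monotone of order $q>2$ near $\bar x$. We show that the energy estimate $o(1/t)$ of [11, Theorem 3.1] persists for $q<4$. For $q\geq4$ the optimal general estimate is $\mathcal O(t^{-2/(q-2)})$.

**Organization of the paper.** Section 2 collects notation and elementary facts. Section 3 contains the main estimate. Section 4 derives the convergence criteria and proves their necessity, and section 5 treats decay rates. In section 6 we apply the results to (AH) and to an augmented version of (ID). Section 7 gives three examples.

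## 2. General properties

Our standing assumptions are those of [11, section 2]:

- (A1) $f:X\to\mathbb R$ is convex and of class $\mathcal C^2$;
- (A2) $\nabla^2f$ is Lipschitz continuous on bounded sets;
- (A3) $h(x)=Ax-b$ with $A\in\mathcal B(X,Y)$ and $b\in Y$.

In particular, $f$, $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz continuous on bounded sets. We use the following result from [11].

**Theorem 2.1** ([11, Theorem 2.1]). *For all initial data, (ID) has a unique solution $x\in\mathcal C^2([0,+\infty);X)$. The function $\|\dot x\|^2+\|h(x)\|^2$ is non-increasing, and*
$$\int_0^\infty\langle\nabla^2f(x)\dot x,\dot x\rangle\,\mathrm dt<+\infty.$$

Given the initial data, put

$$g=f-\langle v_0+\nabla f(x_0),\cdot\,\rangle,\qquad S=\{x\in X\mid A^*h(x)=0\},\qquad M=\operatorname{argmin}_Sg.$$

The function $g$ differs from the objective of (1.1) by a constant, so $M$ is the solution set of (1.1).

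Suppose that $\xi\in S$. Then $S=\xi+\ker A$ and $\|h(x)\|^2=\|h(\xi)\|^2+\|A(x-\xi)\|^2$. Moreover,

$$\bar x\in M\iff \bar x\in S\ \text{ and }\ \nabla g(\bar x)\in(\ker A)^\perp=\overline{\operatorname{ran}A^*}.\tag{2.1}$$

The function $\lambda(t)=\int_0^tA(x(s)-\xi)\,\mathrm ds$ does not depend on the choice of $\xi\in S$. Integrating (ID), we get

$$\dot x+\nabla g(x)+A^*\lambda=0,\qquad\dot\lambda=A(x-\xi),\qquad\lambda(0)=0.\tag{2.2}$$

By Theorem 2.1, the energy

$$E=\|\dot x\|^2+\|h(x)\|^2-\inf\|h(\cdot)\|^2=\|\dot x\|^2+\|\dot\lambda\|^2\tag{2.3}$$

is non-increasing.

**Proposition 2.2.** *Let $x$ be a bounded solution of (ID), and let $\sigma(t)=t^{-1}\int_0^tx(s)\,\mathrm ds$. Then every weak sequential cluster point of $\sigma(t)$ as $t\to+\infty$ belongs to $M$. In particular, $S$ and $M$ are non-empty.*

*Proof.* Integration of (ID) gives $tA^*h(\sigma(t))=-\dot x(t)-\nabla g(x(t))$, and the right-hand side is bounded. Hence the weak cluster points of $\sigma$, which exist by boundedness, lie in $S$. For any $\xi\in S$, (2.2) and convexity yield

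$$\frac12\frac{\mathrm d}{\mathrm dt}\big(\|x-\xi\|^2+\|\lambda\|^2\big)=-\langle\nabla g(x),x-\xi\rangle\le g(\xi)-g(x).$$

By Jensen's inequality, $g(\sigma(t))\le g(\xi)+\|x_0-\xi\|^2/(2t)$. The claim follows because $g$ is weakly lower semicontinuous. ∎

A weakly convergent solution is bounded, by the uniform boundedness principle. So no solution converges when $S=\emptyset$, and the weak limit of a solution always belongs to $M$.

We call a function *coercive* if all its sublevel sets are bounded. Let $\chi:X\to\mathbb R$ be continuous and convex, and suppose that $\{\chi\le\chi(0)+\varepsilon\}$ is bounded for one $\varepsilon>0$. Then there are $c,C>0$ such that

$$\chi(z)\ge c\|z\|-C\qquad\forall z\in X.\tag{2.4}$$

Indeed, if that set lies in the open ball of radius $R$, then $\chi(z)-\chi(0)\ge\varepsilon\|z\|/R$ for $\|z\|\ge R$ by convexity. On the ball, $\chi$ is bounded below by a continuous affine function.

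Whenever a point $\bar x\in X$ has been fixed, we write

$$\psi(z)=D_f(\bar x+z,\bar x),\qquad Z_f(\bar x)=\{y\in X\mid\nabla f(y)=\nabla f(\bar x)\}.$$

The function $\psi$ is convex and non-negative, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Its zeros are its critical points, so $Z_f(\bar x)=\bar x+\{\psi=0\}$ is convex. The number $r_f(\bar x)\in[0,+\infty]$ is defined in (1.2).

**Lemma 2.3.** *Let $\bar x\in X$.*

(i) *If $0<R<r_f(\bar x)$, there is a sequence $(z_n)$ with $\|z_n\|=R$ and $\psi(z_n)\to0$.*

(ii) *If $\psi(z_n)\to0$, then $\limsup\|z_n\|\le r_f(\bar x)$. If in addition $(z_n)$ is bounded and $Z_f(\bar x)=\{\bar x\}$, then $z_n\rightharpoonup0$.*

(iii) *$r_f(\bar x)<+\infty$ if and only if $\psi$ is coercive.*

(iv) *$r_f(\bar x)=0$ if and only if $\nabla f(x_n)\to\nabla f(\bar x)$ implies $x_n\to\bar x$.*

*Proof.* For (i), choose points of norm greater than $R$ at which $\psi\le1/n$, and rescale them using $\psi(sz)\le s\psi(z)$ for $s\in[0,1]$. Assertion (ii) follows from the definition of $r_f$ and the weak lower semicontinuity of $\psi$. Assertion (iii) follows from (2.4).

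(iv) Suppose that $\nabla\psi(z_n)\to0$ and $\|z_n\|\ge R>0$. Since $\psi(z)\le\langle\nabla\psi(z),z\rangle$, we have $\psi(Rz_n/\|z_n\|)\le R\|\nabla\psi(z_n)\|\to0$. Thus $r_f(\bar x)\ge R$ by (ii).

Conversely, let $r_f(\bar x)>0$ and take $(z_n)$ as in (i). Let $\gamma\ge1$ be a Lipschitz constant of $\nabla\psi$ on a ball containing all the points $z_n$ and $z_n-\nabla\psi(z_n)$. Then
$$0\le\psi\big(z_n-\nabla\psi(z_n)/\gamma\big)\le\psi(z_n)-\|\nabla\psi(z_n)\|^2/(2\gamma).$$
Hence $\nabla\psi(z_n)\to0$, although $\|z_n\|=R$. ∎

*Remark 2.4.* The condition $r_f(\bar x)=0$ is known as total convexity of $f$ at $\bar x$; see Butnariu and Iusem [4]. Equivalences such as (iv) belong to the classical duality between rotundity of $f$ and Fréchet differentiability of its conjugate; see Asplund and Rockafellar [2].

## 3. The case of a degenerate Hessian

In this section $f$ satisfies only (A1) and (A2). Let $x$ be a solution of (ID) and let $\bar x\in M$. We set

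$$u=x-\bar x,\qquad d=-\nabla g(\bar x),\qquad\varphi=D_f(\bar x,x)=\langle\nabla\psi(u),u\rangle-\psi(u).$$

Then $g(\bar x+z)=g(\bar x)+\psi(z)-\langle d,z\rangle$, and (2.1), (2.2) become

$$\dot u+\nabla\psi(u)=d-A^*\lambda,\qquad\dot\lambda=Au,\qquad d\in\overline{\operatorname{ran}A^*}.\tag{3.1}$$

The convexity of $\psi$ gives

$$\langle\nabla\psi(u(t)),z\rangle-\psi(z)\le\varphi(t)\qquad\forall z\in X,\ \forall t\ge0.\tag{3.2}$$

If $d=A^*\mu$ for some $\mu$, then $\|u\|^2+\|\lambda-\mu\|^2$ is non-increasing and $\varphi$ is integrable. This is the classical case, in which a multiplier exists. We must work with approximate solutions of $A^*\mu=d$ only. We first show that $d$ has no effect on coercivity.

**Lemma 3.1.** *Let $\bar x\in M$. Then $g+\|h(\cdot)\|^2$ is coercive if and only if $\psi+\|A\cdot\|^2$ is coercive. Both hold if $r_f(\bar x)<+\infty$.*

*Proof.* Up to a translation and an additive constant, the first function is $\chi(z)=\psi(z)-\langle d,z\rangle+\|Az\|^2$. Given $c>0$, choose $\mu$ with $\|d-A^*\mu\|\le c$. Then
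$$|\langle d,z\rangle|\le c\|z\|+\|Az\|^2/2+\|\mu\|^2/2.$$
Since $\psi\ge0$, it follows that
$$\tfrac12\big(\psi(z)+\|Az\|^2\big)-c\|z\|-\tfrac12\|\mu\|^2\le\chi(z)\le\tfrac32\big(\psi(z)+\|Az\|^2\big)+c\|z\|+\tfrac12\|\mu\|^2.$$
If one of the two functions is coercive, it grows at least linearly by (2.4). Taking $c$ small shows that the other does too. The last assertion follows from Lemma 2.3(iii). ∎

For $K>0$ we define a restricted conjugate of $\psi$ by

$$\Omega=\{z\in X\mid\|z\|\le K(1+\psi(z))\},\qquad\Gamma(p)=\sup_{z\in\Omega}\ \langle p,z\rangle-\psi(z).$$

The function $\Gamma:X\to[0,+\infty]$ is convex.

**Lemma 3.2.** *We have $\Gamma(p)\le K\|p\|$ whenever $\|p\|\le1/K$. Moreover, there is $\delta\in(0,1/4]$ such that*
$$\Gamma(p+w)\le\Gamma(p)+2K\|w\|\quad\text{whenever }\ \Gamma(p)\le\delta\ \text{ and }\ \|w\|\le\frac1{2K}.$$

*Proof.* If $\|p\|\le1/K$ and $z\in\Omega$, then $\langle p,z\rangle\le K\|p\|(1+\psi(z))\le K\|p\|+\psi(z)$. This proves the first claim.

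Since $\psi(z)=o(\|z\|)$ as $z\to0$, there is $R\in(0,K]$ such that $\psi\le\delta:=R/(4K)$ on the sphere of radius $R$. This sphere lies in $\Omega$, so $\Gamma(p)\ge R\|p\|-\delta$. Hence $\Gamma(p)\le\delta$ implies $\|p\|\le1/(2K)$.

For such $p$, let $0<\|w\|\le1/(2K)$ and put $s=2K\|w\|\in(0,1]$. Then $\|p+w/s\|\le1/K$, and therefore
$$\Gamma(p+w)\le(1-s)\Gamma(p)+s\,\Gamma(p+w/s)\le\Gamma(p)+s.\qquad∎$$

The next proposition is the main estimate. Its point is that the length $L$ of the averaging window does not depend on the final time $T$.

**Proposition 3.3.** *Let $\bar x\in M$ and $K>0$, and suppose that $u(t)\in\Omega$ for all $t\ge0$. Let $\delta$ be as in Lemma 3.2, let $\varepsilon\in(0,\delta]$, and put $L=1600K^2/\varepsilon$. Then, for all sufficiently large $T$,*

$$\|u(T)\|^2\le3200K^2\qquad\text{and}\qquad\frac1L\int_{T-L}^T\varphi(t)\,\mathrm dt\le4\varepsilon.$$

*Proof.* By (3.1) there is $\mu_0\in Y$ such that $p_0=d-A^*\mu_0$ satisfies $\|p_0\|\le\varepsilon/(4K)$. Lemma 3.2 gives $\Gamma(p_0)\le\varepsilon/4$. Fix any

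$$T\ge\max\big\{L,\ 2(\|u(0)\|^2+\|\mu_0\|^2)/\varepsilon\big\},\tag{3.3}$$

and let $a(t)=1/(T+L-t)$ for $t\in[0,T]$. Note that $\dot a=a^2$ and $a\le a(T)=1/L$.

*Step 1: weighted averages.* For a continuous function $\zeta$, the solution of $\dot\eta=a(\zeta-\eta)$ satisfies $\frac{\mathrm d}{\mathrm dt}(a\eta)=a^2\zeta$. Hence

$$\eta(t)=\frac1{a(t)}\Big(a(0)\eta(0)+\int_0^ta(s)^2\zeta(s)\,\mathrm ds\Big).\tag{3.4}$$

Since $a(0)+\int_0^ta^2=a(t)$, this is an average with non-negative weights of total mass one. We define four such averages on $[0,T]$:

$$\begin{aligned}
\dot\mu&=a(\lambda-\mu),&\mu(0)&=\mu_0,\\
\dot p&=a(\nabla\psi(u)-p),&p(0)&=p_0,\\
\dot w&=a(\dot u-w),&w(0)&=0,\\
\dot m&=a(\varphi-m),&m(0)&=\Gamma(p_0).
\end{aligned}$$

By (3.1), the functions $p+w$ and $d-A^*\mu$ solve the same linear initial value problem. Next, fix $z\in\Omega$ and average (3.2) together with $\langle p_0,z\rangle-\psi(z)\le m(0)$, using (3.4). This gives $\langle p,z\rangle-\psi(z)\le m$. Thus

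$$d-A^*\mu=p+w\qquad\text{and}\qquad0\le\Gamma(p)\le m\qquad\text{on }[0,T].\tag{3.5}$$

*Step 2: a differential inequality.* Let
$$V=\frac a2\big(\|u\|^2+\|\lambda-\mu\|^2\big)+m.$$
By (3.3), $V(0)\le\varepsilon/2$. From (3.1) and (3.5),
$$\langle u,\dot u\rangle+\langle\lambda-\mu,\dot\lambda\rangle=\langle d-A^*\mu-\nabla\psi(u),u\rangle=\langle p+w,u\rangle-\psi(u)-\varphi.$$
Consequently,

$$\begin{aligned}
\dot V&=\frac{a^2}2\|u\|^2-\frac{a^2}2\|\lambda-\mu\|^2+a\big(\langle p+w,u\rangle-\psi(u)-\varphi\big)+a(\varphi-m)\\
&\le a\big(\langle p+w+\tfrac a2u,u\rangle-\psi(u)-m\big).
\end{aligned}$$

Since $u(t)\in\Omega$ and $\Gamma(p)\le m$, we obtain

$$\dot V\le a\big(\Gamma(p+w+\tfrac a2u)-\Gamma(p)\big).\tag{3.6}$$

*Step 3: $V<\varepsilon$ on $[0,T]$.* Suppose not, and let $t_1\in(0,T]$ be the first time at which $V=\varepsilon$. On $[0,t_1]$ we then have
$$\|u\|\le\sqrt{2\varepsilon/a}\qquad\text{and}\qquad\Gamma(p)\le m\le\varepsilon\le\delta.$$
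Integrating by parts in (3.4), we find
$$a(t)w(t)=a(t)^2u(t)-a(0)^2u(0)-2\int_0^ta^3u\,\mathrm ds.$$
Since $\int_0^ta^{5/2}=\frac23\big(a(t)^{3/2}-a(0)^{3/2}\big)$, it follows for $t\le t_1$ that
$$a(t)\|w(t)\|\le\sqrt{2\varepsilon}\Big(a(t)^{3/2}+a(0)^{3/2}+2\int_0^ta^{5/2}\,\mathrm ds\Big)\le\frac73\sqrt{2\varepsilon}\,a(t)^{3/2}.$$
Hence, on $[0,t_1]$,
$$\big\|w+\tfrac a2u\big\|\le\frac{17}6\sqrt{2\varepsilon a}\le5\sqrt{\varepsilon a}\le5\sqrt{\varepsilon/L}=\frac\varepsilon{8K}\le\frac1{2K}.$$
Lemma 3.2 therefore applies to (3.6) and gives $\dot V\le10K\sqrt\varepsilon\,a^{3/2}$ on $[0,t_1]$. Now $\int_0^{t_1}a^{3/2}=2\big(a(t_1)^{1/2}-a(0)^{1/2}\big)<2/\sqrt L$, so
$$V(t_1)<\frac\varepsilon2+20K\sqrt{\varepsilon/L}=\varepsilon.$$
This contradicts the choice of $t_1$.

*Step 4: evaluation at $T$.* From $V(T)<\varepsilon$ and $a(T)=1/L$ we get $\|u(T)\|^2\le2L\varepsilon=3200K^2$ and $m(T)\le\varepsilon$. Since $a\ge1/(2L)$ on $[T-L,T]$, formula (3.4) shows that $m(T)\ge\frac1{4L}\int_{T-L}^T\varphi\,\mathrm dt$. ∎

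**Theorem 3.4.** *Let $x$ be a solution of (ID), and assume one of the following conditions:*

(a) *$S$ is non-empty and $g+\|h(\cdot)\|^2$ is coercive;*

(b) *$x$ is bounded.*

*Then $x$ is bounded, $M$ is non-empty, and $\nabla^2f(x)\dot x\in\mathcal L^2([0,+\infty);X)$. Moreover, for every $\bar x\in M$, as $t\to+\infty$,*

$$\|\nabla f(x(t))-\nabla f(\bar x)\|\to0,\qquad D_f(\bar x,x(t))\to0,\qquad D_f(x(t),\bar x)\to0.$$

*Proof.* In case (a), $g$ is coercive on the closed affine subspace $S$, because $\|h(\cdot)\|$ is constant there. So $M\ne\emptyset$. In case (b), $M\neq\emptyset$ by Proposition 2.2. Fix $\bar x\in M$.

In case (a), Lemma 3.1, (2.4) and (2.3) provide $c,C>0$ with
$$c\|u\|\le C+\psi(u)+\|Au\|^2\le C+E(0)+\psi(u).$$
So, in either case, $u$ takes its values in $\Omega$ if $K$ is large enough. By Proposition 3.3, $u$ is bounded.

Let $\gamma$ be a bound for $\|\nabla^2f(x(t))\|$. The Hessian is self-adjoint and non-negative, so
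$$\|\nabla^2f(x)\dot x\|^2\le\gamma\langle\nabla^2f(x)\dot x,\dot x\rangle.$$
By Theorem 2.1, $\nabla^2f(x)\dot x$ is square integrable, and hence so is $\dot\varphi=\langle\nabla^2f(x)\dot x,u\rangle$. With $\varepsilon$ and $L$ as in Proposition 3.3,
$$\varphi(T)\le\frac1L\int_{T-L}^T\varphi\,\mathrm dt+\sqrt L\Big(\int_{T-L}^\infty\dot\varphi^2\,\mathrm dt\Big)^{1/2}.$$
Thus $\limsup_{T\to+\infty}\varphi(T)\le4\varepsilon$ for every $\varepsilon\in(0,\delta]$, which means that $\varphi(t)\to0$.

For any $R>0$, inequality (3.2) gives $R\|\nabla\psi(u(t))\|\le\varphi(t)+\sup_{\|z\|=R}\psi(z)$. Divide by $R$, let $t\to+\infty$, and then let $R\to0$. This shows that $\nabla\psi(u(t))\to0$. Finally, $0\le\psi(u)\le\langle\nabla\psi(u),u\rangle\to0$. ∎

## 4. Asymptotic analysis

We now deduce convergence of the solutions themselves, and then show that the conditions on $f$ cannot be weakened.

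### 4.1. Weak and strong convergence

**Theorem 4.1.** *Let $x$ be a solution of (ID) and let $\bar x\in M$.*

(i) *We have $\limsup_{t\to+\infty}\|x(t)-\bar x\|\le r_f(\bar x)$.*

(ii) *Suppose that $Z_f(\bar x)=\{\bar x\}$ and that $g+\|h(\cdot)\|^2$ is coercive, the latter being true if $r_f(\bar x)<+\infty$. Then $M=\{\bar x\}$, $x(t)\rightharpoonup\bar x$ weakly, and $f(x(t))\to f(\bar x)$.*

(iii) *If $r_f(\bar x)=0$, then $x(t)\to\bar x$ and $\dot x(t)\to0$ strongly.*

*Proof.* (i) We may assume that $r_f(\bar x)<+\infty$. By Lemma 3.1 and Theorem 3.4, $\psi(u(t))\to0$. Now apply Lemma 2.3(ii).

(ii) By Theorem 3.4, $\nabla f$ is constant on $M$, so $M=\{\bar x\}$. The same theorem shows that $u$ is bounded and $\psi(u(t))\to0$. Hence $u(t)\rightharpoonup0$ by Lemma 2.3(ii), and
$$f(x(t))-f(\bar x)=\psi(u(t))+\langle\nabla f(\bar x),u(t)\rangle\to0.$$

(iii) By (i), $x(t)\to\bar x$. In view of (ID) and Theorem 2.1, $\|\ddot x\|\le C$ for some $C$. For each $\tau>0$, Taylor's formula gives $\|\dot x(t)\|\le\|x(t+\tau)-x(t)\|/\tau+C\tau/2$. Let $t\to+\infty$ and then $\tau\to0$. ∎

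For a given $A$, weak convergence may hold even when $Z_f(\bar x)$ is not a single point. It is enough that this set carries no undamped motion other than $\bar x$. In finite dimensions, such a reduction to a linear equation is due to Holding and Lestas [8].

**Proposition 4.2.** *Let $x$ be a solution of (ID), let $\bar x\in M$, and let $g+\|h(\cdot)\|^2$ be coercive. Suppose that $y\equiv\bar x$ is the only solution of $\ddot y+A^*h(y)=0$ with $y(s)\in Z_f(\bar x)$ for all $s\ge0$. Then $x(t)\rightharpoonup\bar x$.*

*Proof.* By Theorems 2.1 and 3.4, $(u,\dot u)$ is bounded. Let $t_n\to+\infty$ be such that $(u,\dot u)(t_n)$ converges weakly. Define the bounded operator $J(z,v)=(v,-A^*Az)$ on $X\times X$. For $s\ge0$,
$$(u,\dot u)(t_n+s)=\mathrm e^{sJ}(u,\dot u)(t_n)-\int_0^s\mathrm e^{(s-\tau)J}\big(0,\nabla^2f(x)\dot x\big)(t_n+\tau)\,\mathrm d\tau.$$
The integral tends to zero as $n\to\infty$, because $\nabla^2f(x)\dot x$ is square integrable. Hence $x(t_n+s)\rightharpoonup y(s)$ for every $s\ge0$, where $\ddot y+A^*h(y)=0$.

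Theorem 3.4 and weak lower semicontinuity give $D_f(y(s),\bar x)=0$. By hypothesis, $y(0)=\bar x$. So $\bar x$ is the only weak sequential cluster point of $x(t)$. ∎

### 4.2. Necessity of the conditions

The next theorem shows that the bound in Theorem 4.1(i) is attained when $Z_f(\bar x)=\{\bar x\}$.

**Theorem 4.3.** *Let $\bar x\in X$ satisfy $Z_f(\bar x)=\{\bar x\}$ and $r_f(\bar x)\in(0,+\infty]$. Then there are an injective self-adjoint $A\in\mathcal B(X)$ and $v_0\in X$ with the following property. For $Y=X$, $b=A\bar x$ and $x_0=\bar x$, we have $S=M=\{\bar x\}$, and the solution of (ID) satisfies*
$$\limsup_{t\to+\infty}\|x(t)-\bar x\|=r_f(\bar x).$$
*If $X$ is separable, $A$ can be chosen compact.*

*Proof.* Write $r=r_f(\bar x)$. By Lemma 2.3(i) and (ii), for every rational $R\in(0,r)$ there is a sequence $(z_n^R)$ with
$$\|z_n^R\|=R,\qquad\psi(z_n^R)\to0,\qquad z_n^R\rightharpoonup0.$$
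Let $X_0$ be a separable closed subspace containing all these vectors, with $X_0=X$ if $X$ is separable. It is infinite-dimensional, since these sequences do not converge strongly. Let $(e_k)_{k\ge1}$ be an orthonormal basis of $X_0$, and let $X_N$ be the closed span of $\{e_k\mid k>N\}$.

For $\kappa$ in the Banach space $c_0$ of real null sequences, define $A_\kappa$ by $A_\kappa e_k=\kappa_ke_k$ and $A_\kappa=\mathrm{Id}$ on $X_0^\perp$. To each pair $(\kappa,v_0)\in c_0\times X$ we associate the solution $x$ of (ID) with $A=A_\kappa$, $b=A_\kappa\bar x$ and initial data $(\bar x,v_0)$. For these data,

$$g(\bar x+z)-g(\bar x)=\psi(z)-\langle v_0,z\rangle.\tag{4.1}$$

For rational $R\in(0,r)$ and $T\in\mathbb N$, let
$$F_{R,T}=\{(\kappa,v_0)\in c_0\times X\mid\|x(t)-\bar x\|\le R\ \text{ for all }t\ge T\}.$$
The vector field of (ID) is Lipschitz continuous on bounded sets, jointly in the state and in $\kappa$. Hence $x(t)$ depends continuously on $(\kappa,v_0)$ for each $t$, and $F_{R,T}$ is closed.

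We claim that $F_{R,T}$ has empty interior. Consider the pairs $(\kappa,v)$ such that, for some $N$, we have $v\perp X_N$ and $\kappa_k\ne0$ exactly for $k\le N$. These pairs are dense in $c_0\times X$. Fix one of them, so that $S=\bar x+X_N$, and fix $\eta>0$.

Choose a rational $R'\in(R,r)$, and let $\zeta_n$ be the orthogonal projection of $z_n^{R'}$ onto $X_N$. Since $z_n^{R'}\rightharpoonup0$ and $X_N$ has finite codimension in $X_0$, we have $\zeta_n-z_n^{R'}\to0$. Therefore $\|\zeta_n\|\to R'$. As $\psi$ is Lipschitz continuous on bounded sets, also $\psi(\zeta_n)\to0$. So there is $\zeta\in X_N$ with
$$\psi(\zeta)<\eta(\|\zeta\|-R).$$
Put $v_0=v+\eta\zeta/\|\zeta\|$. By (4.1), every $z\in X_N$ with $\|z\|\le R$ satisfies
$$g(\bar x+z)-g(\bar x)\ge-\eta R>\psi(\zeta)-\eta\|\zeta\|=g(\bar x+\zeta)-g(\bar x).$$
Thus $M$ does not meet the closed ball of radius $R$ around $\bar x$. If $(\kappa,v_0)$ belonged to $F_{R,T}$, the solution would be bounded, and the weak cluster points of its averages would lie in that ball. This would contradict Proposition 2.2. Since $\|v_0-v\|=\eta$ is arbitrarily small, the claim follows.

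The sets $\{(\kappa,v_0)\mid\kappa_k=0\}$ are also closed with empty interior. By Baire's theorem, some pair $(\kappa,v_0)$ lies in none of these sets and in none of the $F_{R,T}$. For this pair $A_\kappa$ is injective, so $S=M=\{\bar x\}$, and $\limsup\|x(t)-\bar x\|\ge r$. The opposite inequality is Theorem 4.1(i). Finally, $A_\kappa$ is compact if $X_0=X$. ∎

We obtain an exact criterion at a single point.

**Corollary 4.4.** *Fix $\bar x\in X$, and consider all data $Y,A,b,x_0,v_0$ for which $\bar x\in M$.*

(i) *All the corresponding solutions converge weakly to $\bar x$ if and only if $Z_f(\bar x)=\{\bar x\}$ and $r_f(\bar x)<+\infty$.*

(ii) *All of them converge strongly to $\bar x$ if and only if $r_f(\bar x)=0$.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, let $y\in Z_f(\bar x)$ and take $A=0$, $b=0$, $(x_0,v_0)=(y,0)$. Then $\nabla g(\bar x)=0$, so $\bar x\in M$, and the solution is constant and equal to $y$. In both cases we conclude that $Z_f(\bar x)=\{\bar x\}$.

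Theorem 4.3 now yields an unbounded solution if $r_f(\bar x)=+\infty$. It yields a solution that does not converge strongly to $\bar x$ if $r_f(\bar x)>0$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $f$ satisfy (A1) and (A2). The following assertions are equivalent:*

(i) *for all $Y,A,b$ as in (A3) with $S\ne\emptyset$, and for all initial data, the solution of (ID) converges weakly (respectively, strongly) as $t\to+\infty$;*

(ii) *$\nabla f$ is a bijection (respectively, a homeomorphism) of $X$ onto itself.*

*When they hold, the limit is the unique $\bar x\in S$ such that*
$$D_f(\bar x,x_0)-\langle\bar x,v_0\rangle=\inf\nolimits_S\ D_f(\cdot,x_0)-\langle\cdot,v_0\rangle.$$

*Proof.* (ii) ⟹ (i). Let $\nabla f$ be bijective. For every $y\in X$, the convex function $g-\langle y,\cdot\rangle$ has a critical point and is therefore bounded below. So every continuous linear functional is bounded above on every sublevel set of $g$. By the uniform boundedness principle, $g$ is coercive.

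Theorem 3.4 gives a point $\bar x\in M$ with $\nabla f(x(t))\to\nabla f(\bar x)$. Theorem 4.1(ii) gives $M=\{\bar x\}$ and $x(t)\rightharpoonup\bar x$. If $(\nabla f)^{-1}$ is continuous, the convergence of the gradients implies $x(t)\to\bar x$.

(i) ⟹ (ii). Assume weak convergence for all data. Given $y\in X$, take $A=0$, $b=0$ and $v_0=y-\nabla f(x_0)$. The solution is bounded, so $g=f-\langle y,\cdot\rangle$ has a minimizer on $S=X$ by Proposition 2.2. Hence $\nabla f$ is surjective.

Suppose that $\nabla f(y_1)=\nabla f(y_2)$. Since $Z_f(y_1)$ is convex, $\nabla f$ is constant on the segment $[y_1,y_2]$. Take $A=\mathrm{Id}$ and $b=(y_1+y_2)/2$, and let $x(t)=b+(y_1-b)\cos t$. Then $\nabla^2f(x)\dot x=\frac{\mathrm d}{\mathrm dt}\nabla f(x)=0$, so $x$ solves (ID). It converges weakly only if $y_1=y_2$. Hence $\nabla f$ is injective.

Now assume strong convergence for all data. We already know that $\nabla f$ is bijective. If $r_f(\bar x)>0$ for some $\bar x$, then Theorem 4.3 gives a solution with $M=\{\bar x\}$ that does not converge strongly to $\bar x$. By Proposition 2.2 it has no other limit, a contradiction. So $r_f$ vanishes everywhere, and $(\nabla f)^{-1}$ is continuous by Lemma 2.3(iv). ∎

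## 5. Polynomial decay rate estimates

To estimate the energy (2.3), we quantify the degeneracy of the Hessian near a point $\bar x\in M$:

- (A4) there are $q>2$, $c>0$ and a neighborhood $U$ of $\bar x$ such that
$$\langle\nabla f(y)-\nabla f(z),y-z\rangle\ge c\|y-z\|^q\qquad\forall y,z\in U.$$

If the Hessian is elliptic, (A4) holds for every $q>2$.

**Theorem 5.1.** *Let $x$ be a solution of (ID), and let $\bar x\in M$ satisfy (A4). Then $x(t)\to\bar x$ strongly and, as $t\to+\infty$,*

$$E(t)=o(1/t)\quad\text{if }2<q<4,\qquad E(t)=\mathcal O\big(t^{-2/(q-2)}\big)\quad\text{if }q\ge4.$$

*Proof.* For small $z$ we have $\psi(z)=\int_0^1\langle\nabla\psi(sz),z\rangle\,\mathrm ds\ge c\|z\|^q/q$. So $r_f(\bar x)=0$ by Lemma 2.3(i), and $x(t)\to\bar x$ by Theorem 4.1. Choose $T_0\ge1$ such that $x(t)\in U$ for $t\ge T_0$.

By (ID), there is $\beta>0$ with $\|\ddot u\|\le\beta\sqrt E$. Fix $\tau>0$ with $\beta^2\tau^2\le1/8$. Write $\Delta u(t)=u(t+\tau)-u(t)$, and similarly $\Delta\lambda$. Since $E$ is non-increasing, Taylor's formula gives $\|\Delta u-\tau\dot u\|\le\beta\tau^2\sqrt E/2$. Hence

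$$2\|\dot u\|^2\le\frac4{\tau^2}\|\Delta u\|^2+\frac18E.\tag{5.1}$$

By (3.1) and (A4), on $[T_0,+\infty)$,
$$\frac12\frac{\mathrm d}{\mathrm dt}\big(\|\Delta u\|^2+\|\Delta\lambda\|^2\big)\le-c\|\Delta u\|^q.$$
Also $\|\Delta u(T)\|^2+\|\Delta\lambda(T)\|^2\le\tau^2E(T)$ by (2.3). Integration and Hölder's inequality give, for $T\ge T_0$,

$$\frac1T\int_T^{2T}\|\Delta u\|^2\,\mathrm dt\le\Big(\frac{\tau^2E(T)}{2cT}\Big)^{2/q}.\tag{5.2}$$

As in the proof of [11, Theorem 3.1], consider $W=\langle u,\dot u\rangle+\varphi$. By (ID), $\dot W=\|\dot u\|^2-\|Au\|^2$, that is,

$$E=2\|\dot u\|^2-\dot W.\tag{5.3}$$

Moreover, $W(t)\to0$. Averaging (5.3) over $[T,2T]$ and using (5.1) and (5.2), we obtain
$$E(2T)\le\frac18E(T)+\frac4{\tau^2}\Big(\frac{\tau^2E(T)}{2cT}\Big)^{2/q}+\frac{W(T)-W(2T)}T.$$
Put $\theta=2/(q-2)$. By Young's inequality, the middle term is at most $E(T)/8+CT^{-\theta}$, with $C$ independent of $T$. Let $\nu=\min\{1,\theta\}$ and $G(T)=T^\nu E(T)$. Multiplication by $(2T)^\nu$ gives
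$$G(2T)\le\tfrac12G(T)+\omega(T),\qquad\omega(T)=2CT^{\nu-\theta}+2|W(T)-W(2T)|.$$
The function $\omega$ is bounded on $[T_0,+\infty)$, and $G$ is bounded on $[T_0,2T_0]$. By induction over dyadic intervals, $G$ is bounded on $[T_0,+\infty)$. This proves the assertion for $q\ge4$, where $\nu=\theta$.

If $q<4$, then $\theta>\nu=1$ and $\omega(T)\to0$. Hence $\limsup G\le\frac12\limsup G$, and so $TE(T)\to0$. ∎

*Remark 5.2.* For $q\ge4$ the estimate cannot be improved. Take $X=Y=\mathbb R$, $h(x)=x$ and $f(x)=|x|^q/q$, which satisfies (A4) with $c=2^{2-q}$. Along any non-zero solution,
$$\dot E=-2(q-1)|x|^{q-2}\dot x^2\ge-2(q-1)E^{q/2},$$
and therefore
$$E(t)\ge\big(E(0)^{1-q/2}+(q-1)(q-2)t\big)^{-2/(q-2)}.$$
So (A4) guarantees the rate $o(1/t)$ exactly when $q<4$. In this example $E$ is not integrable, and (5.3) shows that $\dot x$ is not square integrable.

## 6. Further extensions

### 6.1. First-order representation

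Our results give convergence of the primal variable of (AH) whether or not the Lagrangian has a saddle point.

**Corollary 6.1.** *Let $\bar x$ solve (P), and let $(x,\lambda)$ be any solution of (AH).*

(i) *If $f+\|h(\cdot)\|^2$ is coercive, then $x$ is bounded and $\nabla f(x(t))\to\nabla f(\bar x)$ strongly. If $f$ is also strictly convex, then $x(t)\rightharpoonup\bar x$ and $f(x(t))\to f(\bar x)$.*

(ii) *If $r_f(\bar x)=0$, then $x(t)\to\bar x$ strongly. If in addition $\nabla f(\bar x)\notin\operatorname{ran}A^*$, then $\|\lambda(t)\|\to+\infty$.*

*Proof.* Differentiating the first equation of (AH) shows that $x$ solves (ID) with $v_0+\nabla f(x_0)=-A^*\lambda(0)$. Thus $g=f+\langle\lambda(0),A\cdot\rangle$ differs from $f$ by a constant on $S$, and $\bar x\in M$.

The second condition in Lemma 3.1 does not involve the initial data. Applying that lemma once with $g=f$ and once with the present $g$, we see that $g+\|h(\cdot)\|^2$ is coercive whenever $f+\|h(\cdot)\|^2$ is. The assertions about $x$ now follow from Theorems 3.4 and 4.1.

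In case (ii), $A^*\lambda(t)=-\dot x(t)-\nabla f(x(t))\to-\nabla f(\bar x)$. If $\|\lambda(t)\|$ does not tend to infinity, then $\lambda(t)$ has a weak cluster point $\bar\lambda$, and $\nabla f(\bar x)=-A^*\bar\lambda$. ∎

### 6.2. Augmented inertial dynamics

For $\rho>0$, the system

$$\ddot x+\big(\nabla^2f(x)+\rho A^*A\big)\dot x+\nabla\|h(x)\|^2/2=0\tag{AD}$$

is (ID) with $f$ replaced by $f_\rho=f+\rho\|h(\cdot)\|^2/2$. In [11, Corollary 6.6], convergence to the solution of (P) is proved under four conditions: $A$ is surjective, the Hessian is elliptic on $\ker A$, the Hessian is bounded, and $\rho$ is large. They can be replaced by well-posedness of (P) in the sense of Levitin and Polyak [10], which is the hypothesis in (ii) below.

**Corollary 6.2.** *Let $\rho>0$, let $\bar x$ solve (P), and let $x$ be a solution of (AD) with $v_0=-\nabla f_\rho(x_0)$.*

(i) *If $f+\|h(\cdot)\|^2$ is coercive, then $x$ is bounded, $h(x(t))\to0$ strongly, and $f(x(t))\to f(\bar x)$.*

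(ii) *Suppose that every sequence $(x_n)$ with $h(x_n)\to0$ and $f(x_n)\to f(\bar x)$ converges strongly to $\bar x$. Then $x(t)\to\bar x$ strongly.*

*Proof.* We apply the preceding sections to $f_\rho$. Here $g=f_\rho$, $\bar x\in M$, and
$$D_{f_\rho}(y,\bar x)=D_f(y,\bar x)+\rho\|h(y)\|^2/2.$$
Let $(x_n)$ be bounded with $D_{f_\rho}(x_n,\bar x)\to0$. Then $D_f(x_n,\bar x)\to0$ and $A(x_n-\bar x)=h(x_n)\to0$. Since $\nabla f(\bar x)\in\overline{\operatorname{ran}A^*}$ and the sequence is bounded, $\langle\nabla f(\bar x),x_n-\bar x\rangle\to0$. Hence $f(x_n)\to f(\bar x)$.

Together with Theorem 3.4, this observation proves (i). Under the hypothesis of (ii), the same observation and Lemma 2.3(i) show that $r_{f_\rho}(\bar x)=0$. Theorem 4.1(iii) then applies. ∎

## 7. Examples

In all three examples $X=Y=\ell^2$ with its standard basis $(e_k)$, and $f$ satisfies (A1) and (A2).

*Example 7.1 (neither ellipticity nor a multiplier).* Let $Ax=(x_k/k)_{k\ge1}$, $b=0$, and
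$$f(x)=\|x\|^4/4+\langle y,x\rangle,\qquad y=(1/k)_{k\ge1}.$$
The solution of (P) is $\bar x=0$, and $\nabla^2f(0)=0$. A multiplier would have to equal $(-1,-1,\dots)$, which is not in $\ell^2$. So the convergence theorems of [11] and [12] do not apply.

However, $\nabla f(x)=\|x\|^2x+y$ is a homeomorphism, and it satisfies (A4) with $q=4$. Every solution of (ID) therefore converges strongly to $0$, with $E(t)=\mathcal O(1/t)$. Along every solution of (AH), $x(t)\to0$ and $\|\lambda(t)\|\to+\infty$.

*Example 7.2 (weak but not strong convergence).* Let
$$f(x)=\sum_{k\ge1}\frac{x_k^2}{2k}+\max\{\|x\|^2-1,0\}^3.$$
This function is strictly convex and grows superlinearly, so $\nabla f$ is bijective. By Theorem 4.5, all solutions converge weakly whenever $S\neq\emptyset$.

On the other hand, $f(e_k)\to0$, and $f(x)\le\varepsilon$ implies $\|x\|^2\le1+\varepsilon^{1/3}$. Hence $r_f(0)=1$. By Theorem 4.3, for $b=0$ and some compact injective $A$ there is a solution with
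$$x(t)\rightharpoonup0\qquad\text{and}\qquad\limsup_{t\to+\infty}\|x(t)\|=1.$$
This happens although $f$ and $\|h(\cdot)\|^2$ are even and $\langle\nabla^2f(x)z,z\rangle>0$ for all $x$ and all $z\ne0$.

*Example 7.3 (an unbounded solution).* Let $f(x)=\sum_{k\ge1}x_k^2/(2k)$. Then $Z_f(0)=\{0\}$, and $f(Re_k)\to0$ for every $R$, so $r_f(0)=+\infty$. By Theorem 4.3, for $b=0$ and some compact injective $A$ there is an unbounded solution of (ID). Here $f$ is a strictly convex quadratic form and $S=M=\{0\}$. Thus coercivity cannot be dropped from Theorem 3.4(a), even when (1.1) has a unique solution.
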